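# Optimal Parallel Markov Chain Monte Carlo via Spectral Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioning the state space is a natural way to parallelize Markov chain Monte Carlo (MCMC) for multimodal targets, but the partition and its weights must themselves be found. We determine the best that any method can do if it can simulate the chain and restart it from visited states. Consider reversible chains with at most $k$ slow modes and relaxation times $t_1\ge\dots\ge t_{k-1}$. For any $T$ above the mixing time within modes, the number of cores needed to estimate a stationary mean in time $T$ is the spectral determinant $\prod_j\max(1,t_j/T)$. For fixed $k$ and accuracy, our upper and lower bounds on the running time agree up to logarithmic factors for every spectrum. If an imperfect partition is supplied, the same law holds with $t_2,t_3,\dots$ replaced by the relaxation times of the restricted chains. Independent chains need at least the square of the determinant, however their output is processed, and drawing a single sample admits no speedup at all.

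## 1 INTRODUCTION

MCMC estimates a mean by averaging along a trajectory. When the target has several modes, the trajectory must cross between them before the average is accurate. Averaging independent copies on many cores lowers the variance but does not shorten this wait. Basse, Pillai and Smith (2016) proposed partitioning the state space instead, and asked when a parallel scheme can beat naive parallelization. We answer this for chains with a bounded number of slow modes by finding the optimal running time.

Earlier guarantees can be grouped by what they take as given: (i) *strata*, (ii) *metastable sets* or (iii) *samples*. The first group runs one chain per stratum and then estimates the weights (VanDerwerken and Schmidler, 2013; Basse et al., 2016; Thiede et al., 2016; Park, 2026; Lee et al., 2026). The second includes parallel replica dynamics (Voter, 1998; Aristoff, 2015) and Markov state models (Prinz et al., 2011). These combine short trajectories, but need a way to recognize the metastable set containing a state. In the third, Koehler et al. (2024) show that slow eigenvalues do no harm if the chain is started from a few draws from the target. Coupling methods (Jacob et al., 2020) need none of these, but each core must wait for two chains to meet. The access model closest to ours is that of Azarmehr et al. (2026), who study how many queries it takes to identify a state of a given, partially observed chain that can be rewound.

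### 1.1 Our Contributions

We show that, with $n$ cores, the minimax time needed to estimate a stationary mean is

$$T_n=\max\Big\{\tau,\ \max_{1\le r<k}\big(t_1t_2\cdots t_r/n\big)^{1/r}\Big\}\tag{1}$$

up to logarithmic factors, where $\tau$ is the mixing time within modes. The algorithm starts from one arbitrary state. It needs no geometry, exploration phase or knowledge of the modes. We assume neither a hidden Markov structure nor any separation between the eigenvalues. We also find the minimax time when a partition is supplied, which tells us what an imperfect partition is worth once its weights must be estimated. We know of no earlier result that determines either running time.

The algorithm recognizes modes by nested tests, an idea from probabilistic bisimulation (Larsen and Skou, 1991; Desharnais et al., 2004). We also use the stability of stationary distributions under relative perturbations (O'Cinneide, 1993), and a reduction to finitely many modes in the spirit of Davies (1982). The main new step bounds the solution of the Poisson equation in a metric defined by the cost of testing.

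Our constants, including the power of the logarithm, grow very quickly with $k$. The algorithm shows that (1) is attainable and is not meant for direct use.

## 2 Intuition Behind the Determinant

Let $K$ be an irreducible reversible kernel on a finite set $\Omega$, with stationary distribution $\pi$. We wish to estimate $\mu=\pi(h)$ for a function $h:\Omega\to[0,1]$. We assume that the eigenvalues satisfy $1=\lambda_0>\lambda_1\ge\dots\ge0$, as they do after replacing $K$ by $(I+K)/2$. Set $\lambda_j=0$ for $j\ge|\Omega|$, and write $t_j(K)=1/(1-\lambda_j)$.

Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto eigenfunctions for $\lambda_0,\dots,\lambda_{k-1}$. For a matrix $A$, put $\|A\|=\max_x\sum_y|A(x,y)|$. The *mixing time within modes* is

$$\tau_k(K)=\min\{s\ge1:\|K^s(I-\Pi)\|\le1/2\}.$$

For $k=1$ this is the usual mixing time. By the Cauchy–Schwarz inequality,

$$\|K^s(I-\Pi)\|\le\lambda_k^s/\sqrt{\pi_{\min}},\qquad\text{so}\qquad\tau_k(K)\le\big\lceil t_k(K)\log(2/\sqrt{\pi_{\min}})\big\rceil.\tag{2}$$

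Given a partition $\mathcal P$ of $\Omega$, let $K_{\mathcal P}$ be the kernel that rejects all moves between cells. Let $1/s_1\le1/s_2\le\cdots$ be the eigenvalues of $I-K_{\mathcal P}$ on functions with mean zero on every cell, padding the list with $s_j=0$. Thus the $s_j$ are the relaxation times of all the restricted chains, pooled together.

**The model.** An algorithm initially holds one state $x_0$. In each round, each of $n$ cores picks a held state $x$ and receives an independent draw from $K(x,\cdot)$, which is held from then on. Time is the number of rounds.

States have no usable names. At no cost, the algorithm may test held states for equality and evaluate $h(x)$. It may also evaluate $\pi(x)/\pi(y)$ and $K(x,y)$ for distinct held states, and see which cell of a supplied partition contains a held state.

This model covers restricted chains, restarts, cloning and clustering of past samples by their transition probabilities. It excludes methods that evaluate the target at states not produced by $K$, such as tempering or bridge sampling from a fitted proposal.

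Given bounds $t_1\ge\dots\ge t_{k-1}$, define

$$\Delta(T)=\prod_{j=1}^{k-1}\max(1,t_j/T).$$

When $t_j=t_j(K)$, this is within a factor $2^k$ of the inverse determinant of $I-K^T$ on the nonconstant slow eigenfunctions. The time $T_n$ in (1) is the least $T\ge\tau$ with $\Delta(T)\le n$. Two informal examples suggest why it appears.

**Example 2.1 (Two Modes).** Suppose the chain switches between two modes at rate about $1/t_1$, and $h$ has different means on them. Among $t_1/T$ runs of length $T$, about one switches. We recognize it from the values of $h$, and restart all cores from its endpoint to measure the return rate. The two rates determine the weights, so about $t_1/T$ cores suffice.

**Example 2.2 (A Hidden Path).** Suppose $r+1$ modes lie along a path with crossing rates $1/t_j$, and $h$ vanishes except on the mode farthest from $x_0$. Intermediate crossings are invisible, so restarts cannot exploit them. A run of length $T\le t_r$ makes all the crossings with probability about $\prod_{j\le r}T/t_j$, so the reciprocal number of cores is needed. Products of eigenvalues are familiar in such passage times (Karlin and McGregor, 1959).

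The main work is to show that no chain is worse than this path. A mode can be recognized by how often it jumps to a set that is already recognizable. Measuring a probability $\rho$ multiplies the cost of a test by $1/\rho$. We define the distance between two modes as the reciprocal of the cost of the cheapest test that separates them. After a small perturbation, the solution of the Poisson equation has Lipschitz constant $O(\Delta(T))$ in this distance. Modes that $\Delta(T)$ cores cannot separate therefore need not be separated.

## 3 Methods

From now on, $C$ and $c$ denote positive constants that depend only on $k$. After an affine change we may assume $1/2\le h\le1$. For a target accuracy $\varepsilon$, take $c$ small and $C$ large, and set

$$\delta=c\varepsilon,\quad\theta=\delta^2,\quad\beta=\delta^5,\quad B=n/\delta,\quad N=\lceil\delta^{-5}\log 2n\rceil,\quad R=\lceil\delta^{-C}\rceil.$$

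> **Algorithm 1.** *Input:* $k,n,T_n,\varepsilon,x_0$.
>
> For each lag $L$ in Section 3.1:
> 1. List the tests (Section 3.2).
> 2. Find representative states and run chains from them (Section 3.3).
> 3. Estimate their weights (Section 3.4).
> 4. Form the weighted estimate (Section 3.5).
>
> *Output:* the median of these estimates.

### 3.1 Choose a Time Scale

The lags are $L=k\lceil T_n\rceil R^a$ for $a=1,\dots,2k-1$. For a given lag, put

$$P=K^L,\qquad G=\sum_{s\ge1}\beta(1-\beta)^{s-1}P^s.$$

A draw from $G$ is obtained by running $P$ for a geometric number of steps.

### 3.2 Partition State Space

Draw $\omega$ uniformly from $(0,1)$. The *thresholds* are the numbers $e^{-\delta(l+\omega)}$ for $l=0,1,2,\dots$. The *features* are $h$ and, if a partition is supplied, the function $(1+\mathbf 1_W)/2$ for each cell $W$. *Tests* are formulas built by the following rules, and each has a *price*.

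1. For a feature $g$ and a threshold $\rho\ge1/4$, the test $[g\ge\rho]$ has price $1$.
2. The test $\neg\varphi$ has price $\mathrm{pr}(\varphi)$. The test $\varphi\wedge\psi$ has price $\max(\mathrm{pr}(\varphi),\mathrm{pr}(\psi))$.
3. For a threshold $\rho$, the test $[\varphi\ge\rho]$ has price $\mathrm{pr}(\varphi)/\rho$.

The *height* of a test is the largest number of nodes on a branch of its parse tree. Let $\mathcal F$ be the set of tests of height at most $2^k$ and price at most $B$. Then $|\mathcal F|\le(\log(2n)/\delta)^C$.

Two mutually recursive procedures evaluate tests at a state $x$, always with fresh draws.

- **Check** evaluates $[g\ge\rho]$ by comparing with $\rho$ the average of $g$ over $N$ draws from $P(x,\cdot)$. It evaluates $\neg$ and $\wedge$ from its results on the parts. For $[\varphi\ge\rho]$, it applies Vote for $\varphi$ to $\lceil N/\rho\rceil$ draws from $G(x,\cdot)$ and compares the fraction of true answers with $\rho$.
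- **Vote** applies Check to $N$ draws from $P(x,\cdot)$ and returns the majority answer.

### 3.3 Run Chains

The first *representative* is a draw from $P(x_0,\cdot)$. We then proceed in stages.

In each stage, for every representative $x$ and every $\varphi\in\mathcal F$, we apply Check to $x$. We also apply Vote to $\lceil NB/\mathrm{pr}(\varphi)\rceil$ draws from $G(x,\cdot)$, and record the fraction $\hat q(x,\varphi)$ of true answers.

Suppose some test $\varphi$ was found false at every representative but received a true vote at some state $Y$. Choose one such pair and apply Check for $\varphi$ to $N$ fresh draws from $P(Y,\cdot)$. The first draw that passes becomes a new representative, and a new stage begins. If there is no such pair, we stop.

### 3.4 Estimate Weights

Using the last stage, find a stochastic matrix $\hat Q$ on the representatives such that, for all $x$ and all $\varphi\in\mathcal F$,

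$$\big|\hat Q(x,\{\text{representatives passing }\varphi\})-\hat q(x,\varphi)\big|\le2\delta\,\hat q(x,\varphi)+(2k+2)\,\mathrm{pr}(\varphi)/B.\tag{3}$$

This is a linear program with at most $k^2$ variables. Let $\hat w$ be any stationary distribution of $\hat Q$.

### 3.5 Estimating $\mu$

Let $\hat h(x)$ be the average of $h$ over $N$ draws from $P(x,\cdot)$. The estimate for this lag is $\sum_x\hat w(x)\hat h(x)$.

We abandon the lag and report $0$ if a step above cannot be carried out, if more than $k$ stages are needed, or if a draw from $G$ needs more than $N^2$ steps of $P$.

## 4 Applications

The following consequences of Section 5 are minimax statements, up to logarithmic factors.

### 4.1 Example 1: A Good Partition

Suppose the supplied partition has all its restricted relaxation times below $\tau$. The optimal time is then $\max(\tau,t_1/n)$. Partitioning gives a linear speedup until the mixing time within modes is reached, with the cost of finding the cells and estimating their weights included.

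A superlinear speedup is impossible in the worst case, even given a starting point in each cell. The larger gains computed in Section 2 of Basse et al. (2016) treat the weights as known.

### 4.2 Example 2: An Imperfect Partition

Suppose bottlenecks remain inside the cells, with $s_1\le t_1$. The number of cores needed to finish in time $T\in[\tau,t_1]$ is

$$\frac{t_1}{T}\prod_{j=1}^{k-2}\max(1,s_j/T).$$

Basse et al. rank partitions by a weighted sum of one relaxation time per cell. Once the weights must be estimated, the worst-case cost is instead a product over all slow eigenvalues of all cells. One missed bottleneck of full depth reduces the speedup from $n$ to $n^{1/2}$, and two reduce it to $n^{1/3}$.

### 4.3 Example 3: Wells of Different Depths

With no partition, the speedup is linear until the running time falls to $t_2$. The time then falls as $n^{-1/2}$ until it reaches $t_3$, then as $n^{-1/3}$, and so on.

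If $t_j=e^{bH_j}$, as for wells of depths $H_j$ at inverse temperature $b$, then finishing in time $e^{bH}\ge\tau$ takes $\exp\big(b\sum_j(H_j-H)_+\big)$ cores.

## 5 Convergence and Optimality

The proofs are given in the Supplementary Material.

### 5.1 Convergence

**Assumptions 5.1.** Fix $k\ge2$ and $t_1\ge\dots\ge t_{k-1}\ge\tau\ge30$, and define $T_n$ by (1) for real $n\ge1$. The kernel $K$ is as in Section 2 and satisfies $\tau_k(K)\le\tau$. The function $h$ and the state $x_0$ are arbitrary. We consider two classes.

- **Class $\mathcal A$.** No partition is supplied, and $t_j(K)\le t_j$ for $1\le j\le k-1$.
- **Class $\mathcal B$.** A partition with at most $k$ cells is supplied, $t_1(K)\le t_1$, and $s_j\le t_{j+1}$ for $1\le j\le k-2$.

In class $\mathcal B$, all of $t_1(K),\dots,t_{k-1}(K)$ may be as large as $t_1$.

**Theorem 5.2 (Upper Bound).** *Let $0<\varepsilon\le1/5$. On either class, Algorithm 1 runs on $n$ cores in time at most $(C\log(2n)/\varepsilon)^C\,T_n$, and its output satisfies $\mathbb P[|\hat\mu-\mu|\le\varepsilon]\ge1-\varepsilon$.*

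### 5.2 Optimality

Call an algorithm *accurate* on a class if, on every member, its error is at most $1/5$ with probability at least $2/3$.

**Theorem 5.3 (Lower Bound).** *On either class, every accurate algorithm with $n$ cores needs time at least $cT_n$.*

**Theorem 5.4 (Further Limits).**

*(a) An algorithm that runs $n$ independent trajectories from $x_0$ and processes them arbitrarily needs time at least $cT_{\sqrt n}$ to be accurate on $\mathcal A$.*

*(b) An algorithm that returns a held state whose law is within $1/4$ of $\pi$ in total variation, on every member of $\mathcal A$, needs time at least $ct_1$. This holds for every $n$.*

*(c) An accurate algorithm on $\mathcal B$ needs time at least $ct_1/n$, even if it initially holds a state in each cell.*

Part (a) shows that interaction between cores is necessary, though we do not claim that its exponent is sharp. Part (b) shows that estimation can be parallelized where sampling cannot.

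# Supplementary Material

## A Proof of Theorem 5.2

Throughout, $\delta$ is sufficiently small in terms of $k$, and $\alpha=\beta^5$. We write $a=e^{\pm x}b$ to mean $e^{-x}b\le a\le e^xb$.

### A.1 Most Lags Are Good

**Lemma A.1.** *At least $k$ of the $2k-1$ lags satisfy $\|P^2-P\|\le\alpha$ and $\|P-P\Pi\|\le\alpha$.*

*Proof.* Put $\zeta=R^{-1/2}$ and $\sigma=L/k$. Since $(1-\zeta)^R\le\zeta$, each of $\lambda_1,\dots,\lambda_{k-1}$ has $\lambda_j^\sigma\in(\zeta,1-\zeta)$ for at most one lag. Take any of the remaining lags, and let $A=K^\sigma$ and $D=A-I$.

Since $\sigma\ge R\tau$, we have $\|A(I-\Pi)\|\le2^{-R}\le\zeta$. This gives the second bound, because $P=A^k$.

The product $\prod_{j=0}^{k-1}(A-\lambda_j^\sigma I)$ vanishes on the range of $\Pi$, so its product with $A$ has norm at most $C\zeta$. Round each $\lambda_j^\sigma$ to $0$ or $1$ and multiply by the missing factors of $A$ and $D$. This gives $\|D^kP\|\le C\zeta$.

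For any matrix $V$ and integer $p\ge1$,

$$(A^p-I)V=pDV+\sum_{0\le l<i<p}A^lD^2V,\qquad\text{so}\qquad\|DV\|\le2\|V\|/p+p\|D^2V\|.$$

If $\|V\|\le C$, optimizing over $p$ gives $\|DV\|\le C\|D^2V\|^{1/2}$. Apply this to $V=D^jP$ for $j=k-2,\dots,0$ to get $\|DP\|\le C\zeta^{2^{-k}}$. Hence $\|P^2-P\|\le k\|DP\|\le\alpha$, provided the exponent in the definition of $R$ is large enough. ∎

Fix such a lag until the end of Section A.6.

### A.2 Reduction to at Most $k$ Modes

**Lemma A.2.** *There are a partition $A_1,\dots,A_m$ of $\Omega$, with $m\le k$, and nonempty sets $S_i\subset A_i$ with the following properties. Define*

$$w_i=\pi(A_i),\qquad Q_{ij}=\frac1{w_i}\sum_{x\in A_i}\pi(x)G(x,A_j),\qquad U_i=\Big\{x:P(x,S_i)\ge\frac1{8k}\Big\}.$$

*(a) For every $x$, $P(x,\bigcup_iS_i)\ge1-\theta$.*

*(b) For $x\in S_i$, $\|P(x,\cdot)-\pi(\cdot\mid A_i)\|_{TV}\le\theta$.*

*(c) For $x\in S_i$ and every $j$, $e^{-\theta}Q_{ij}\le G(x,S_j)\le G(x,U_j)\le e^\theta Q_{ij}$.*

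The errors in (c) are relative, however small $Q_{ij}$ is.

*Proof.* **Step 1: clusters.** Let $\varrho(x,y)=\|P(x,\cdot)-P(y,\cdot)\|_{TV}$, and let $(X_t)$ be a chain with kernel $P$.

The rows of $P\Pi$ span a subspace of $\ell^1(\Omega)$ of dimension at most $k$. By Auerbach's lemma and the Hahn–Banach theorem, there are functions $g_1,\dots,g_k$ bounded by $1$ such that $\|\nu\|_1\le\sum_a|\nu(g_a)|$ on this subspace. Hence

$$\varrho(x,y)\le\sum_a|Pg_a(x)-Pg_a(y)|+C\alpha.$$

Each $f=Pg_a$ satisfies $\|Pf-f\|_\infty\le\alpha$, and so

$$\mathbb E_x(f(X_2)-f(X_1))^2=(P^2-P)(f^2)(x)-2\,\mathbb E_x\big[f(X_1)(Pf-f)(X_1)\big]\le3\alpha.$$

Thus $\mathbb E_x\varrho(X_1,X_2)\le C\sqrt\alpha$. Let $V=\{y:\mathbb E_y\varrho(y,X_1)\le\alpha^{1/4}\}$. Markov's inequality gives $P(x,V)\ge1-C\alpha^{1/4}$ for all $x$.

For $y,z\in V$, couple $P(y,\cdot)$ and $P(z,\cdot)$ maximally, and apply the triangle inequality on the event that the draws agree. This gives $\varrho(y,z)(1-\varrho(y,z))\le2\alpha^{1/4}$. So $\varrho(y,z)$ is within $4\alpha^{1/4}$ of $0$ or $1$, and being near $0$ is an equivalence relation on $V$. Call its classes $V_1,\dots,V_m$.

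For $y\in V_i$, Markov's inequality gives $P(y,V_i)\ge1-C\alpha^{1/4}$. Choose points $y_i\in V_i$. The matrix $(P\Pi(y_i,V_j))_{ij}$ is within $C\alpha^{1/4}$ of the identity in norm, so it is invertible and $m\le k$.

Let $\pi_i=\pi(\cdot\mid V_i)$. Stationarity gives $\pi_iP\le\pi_i$ on $V_i$, so $\|\pi_iP-\pi_i\|_{TV}=\pi_iP(V_i^c)\le C\alpha^{1/4}$. Since $V_i$ has $\varrho$-diameter at most $4\alpha^{1/4}$, we obtain

$$P(x,V)\ge1-\beta\quad(x\in\Omega),\qquad\|P(y,\cdot)-\pi_i\|_{TV}\le\beta\quad(y\in V_i).\tag{4}$$

**Step 2: cores.** The entries of $G$ are positive, and $GP=PG\le G/(1-\beta)$ entrywise. Fix $i$ and $j$, and let $v=G(\cdot,V_j)$. Let $v_{ij}$ be the minimum of $v$ on $V_i$, attained at $y$, and put

$$E_{ij}=\{z\in V_i:v(z)>(1+\sqrt\beta)v_{ij}\}.$$

By (4),

$$\frac{v_{ij}}{1-\beta}\ge Pv(y)\ge v_{ij}\big(1-\beta+\sqrt\beta\,P(y,E_{ij})\big).$$

So $P(y,E_{ij})\le3\sqrt\beta$ and $\pi_i(E_{ij})\le4\sqrt\beta$. Set $S_i=V_i\setminus\bigcup_jE_{ij}$.

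For $y\in V_i$ we now have $P(y,S_i)\ge1-C\sqrt\beta$, so $V_i\subset U_i$. It follows from (4) that $P^2(x,\bigcup_iS_i)\ge1-C\sqrt\beta$ for all $x$. Lemma A.1 then gives (a).

Put each $x$ in a set $A_i$ whose index maximizes $P(x,S_i)$. Then $S_i\subset A_i\subset U_i$.

**Step 3: relative errors.** Let $\nu$ be any measure with $\nu P\le\nu/(1-\beta)$, such as $\pi$ or $G(x,\cdot)$. Then

$$\frac{\nu(S_j)}{1-\beta}\ge\nu P(S_j)\ge(1-C\sqrt\beta)\,\nu(S_j)+\frac{\nu(U_j\setminus S_j)}{8k}.$$

Therefore

$$\nu(U_j)\le e^{C\sqrt\beta}\nu(S_j).\tag{5}$$

Taking $\nu=\pi$ shows that $\pi(\cdot\mid A_i)$ and $\pi_i$ are both within $C\sqrt\beta$ of $\pi(\cdot\mid S_i)$. With (4), this proves (b).

Taking $\nu=G(x,\cdot)$ for $x\in S_i$, and using $S_j\subset V_j\subset U_j$, shows that $G(x,S_j)$ and $G(x,U_j)$ are both $e^{\pm C\sqrt\beta}v_{ij}$.

Finally, the flux $F(W,W')=\sum_{x\in W}\pi(x)G(x,W')$ is symmetric. Applying (5) in each argument gives $F(A_i,A_j)=e^{\pm C\sqrt\beta}F(S_i,S_j)$. Also $w_i=e^{\pm C\sqrt\beta}\pi(S_i)$. Hence $Q_{ij}=e^{\pm C\sqrt\beta}v_{ij}$, which proves (c) because $C\sqrt\beta\le\theta$. ∎

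We call the indices $i\in[m]$ *modes* and the sets $S_i$ *cores*. The matrix $Q$ is positive, stochastic and reversible with respect to $w$. For a feature $g$, write $g_i=\pi(g\mid A_i)$. Then $\mu=\sum_iw_ih_i$.

### A.3 The Tests Work

Give each test $\varphi$ a *truth set* $J_\varphi\subset[m]$. The test $[g\ge\rho]$ holds at $i$ if $g_i\ge\rho$. The test $[\varphi\ge\rho]$ holds at $i$ if $Q(i,J_\varphi)\ge\rho$. Negation and conjunction have their usual meanings.

There are at most $C$ numbers of the form $g_i$ or $Q(i,J)$ with $J\neq\emptyset$. With probability at least $1-C\theta/\delta=1-C\delta$, none is within a factor $e^{5\theta}$ of a threshold. Fix an $\omega$ with this property.

**Lemma A.3.** *There is an $\eta\le C(2n)^{-c/\delta}$ such that every $\varphi\in\mathcal F$ satisfies the following.*

*(a) At $x\in S_i$, Check returns the value of $\varphi$ at $i$ with probability at least $1-\eta$.*

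*(b) At any $x$, with probability at least $1-\eta$, Vote returns the value of $\varphi$ at some $j$ with $x\in U_j$.*

*(c) For $x\in S_i$, let $p$ be the probability that Vote returns true at a draw from $G(x,\cdot)$. Then $e^{-\theta}Q(i,J_\varphi)-\eta\le p\le e^\theta Q(i,J_\varphi)+\eta$.*

*Proof.* We first show that (a) implies (b). Every $x$ lies in some $U_j$, and there is nothing to prove unless all such $j$ give the same value. In that case, Lemma A.2(a) shows that a draw from $P(x,\cdot)$ lands in one of their cores with probability at least $1-\theta-1/8$. Check then returns the common value with overall probability at least $3/4$. The majority is wrong with probability at most $e^{-N/8}$.

Next, (b) implies (c) by Lemma A.2(c), since a point of $S_j$ lies in no $U_l$ with $l\ne j$.

We prove (a) by induction on height. For $[g\ge\rho]$, it follows from Lemma A.2(b), the choice of $\omega$ and Hoeffding's inequality. Negation and conjunction at most double the error probability.

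For $[\varphi\ge\rho]$ we have $\rho\ge1/B$, so $\eta\le\theta\rho$. By (c) for $\varphi$ and the choice of $\omega$, we have $p\ge e^\theta\rho$ if the test holds at $i$, and $p\le e^{-\theta}\rho$ if it does not. Chernoff's bound for $\lceil N/\rho\rceil$ trials gives an error probability of at most $e^{-c\theta^2N}\le(2n)^{-c/\delta}$. ∎

### A.4 The Poisson Equation

Let $d(i,j)$ be the largest value of $1/\mathrm{pr}(\varphi)$ over all tests, of any height or price, that take different values at $i$ and $j$. Set $d(i,j)=0$ if there is no such test. Then $d\le1$, and $d(i,l)\le\max(d(i,j),d(j,l))$.

For a nonempty proper subset $J$ of $[m]$, put $d(J)=\min_{i\in J,\,j\notin J}d(i,j)$. Let $\mathrm{rd}(p)$ be the largest threshold not exceeding $p$, so that $e^{-\delta}p\le\mathrm{rd}(p)\le p$ for $0<p\le1$. We need two facts.

**(D1)** *If $d(J)>0$, then $J$ is the truth set of a test of price at most $1/d(J)$ and height at most $2^k$.*

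To see this, choose tests $\varphi_{ij}$ of at most that price which are true at $i\in J$ and false at $j\notin J$, and form $\bigvee_i\bigwedge_j\varphi_{ij}$. If two subformulas on one branch have the same truth set, replace the larger by the smaller. This preserves the overall truth set and does not raise the price. When no such replacement is possible, the height is at most $2^m$.

**(D2)** *For all $i,j$ and $J$, we have $d(J)\,|\mathrm{rd}(Q(i,J))-\mathrm{rd}(Q(j,J))|\le d(i,j)$.*

Indeed, suppose $d(J)>0$ and $\rho=\mathrm{rd}(Q(i,J))$ is the larger of two different values. Take $\varphi$ from (D1). Then $[\varphi\ge\rho]$ separates $i$ from $j$ at price at most $1/(\rho\,d(J))$.

Let $\|f\|_d\in[0,\infty]$ be the least $a$ such that $|f_i|\le a$ and $|f_i-f_j|\le a\,d(i,j)$ for all $i,j$.

**Lemma A.4.** *There is a stochastic matrix $Q'$ with $Q'_{ij}=e^{\pm k\delta}Q_{ij}$ and $\|Q'f\|_d\le C\|f\|_d$ for all $f$.*

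*Proof.* Split $[m]$ recursively down to singletons, dividing each set $J$ into two parts $J_0,J_1$ at mutual distance $\operatorname{diam}J$. If the diameter is positive, take $J_0$ to be an open ball of that radius in $J$. Otherwise split arbitrarily. By induction, $d(J_a)\ge\operatorname{diam}J$ for $a=0,1$.

Starting from $Q'(i,[m])=1$, define

$$Q'(i,J_a)=Q'(i,J)\,\frac{\mathrm{rd}(Q(i,J_a))}{\mathrm{rd}(Q(i,J_0))+\mathrm{rd}(Q(i,J_1))}.$$

Each fraction equals $e^{\pm\delta}Q(i,J_a)/Q(i,J)$, which proves the first claim. In particular, $Q'(i,J)$ is at most twice the denominator.

For positive numbers we have

$$\Big|\frac x{x+y}-\frac{x'}{x'+y'}\Big|\le\frac{\max(|x-x'|,|y-y'|)}{x'+y'}.$$

Consequently,

$$|Q'(i,J_a)-Q'(j,J_a)|\le|Q'(i,J)-Q'(j,J)|+2\max_b|\mathrm{rd}(Q(i,J_b))-\mathrm{rd}(Q(j,J_b))|.$$

Diameters do not increase down the hierarchy, so (D2) and induction give

$$\operatorname{diam}J\cdot|Q'(i,J_a)-Q'(j,J_a)|\le2k\,d(i,j).$$

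Now choose a point $z_J$ in each set $J$ of the hierarchy, and expand

$$f=f(z_{[m]})+\sum_{J,a}\big(f(z_{J_a})-f(z_J)\big)\mathbf 1_{J_a}.$$

There are at most $2k$ terms, with coefficients bounded by $\|f\|_d\operatorname{diam}J$. Hence $\|Q'f\|_d\le4k^2\|f\|_d$. ∎

Let $w'$ be the stationary distribution of $Q'$, which need not be reversible. The Markov chain tree theorem (Anantharam and Tsoucas, 1989) says that $w_i$ is proportional to the sum, over spanning trees directed toward $i$, of the product of the entries of $Q$ on the edges. The same holds for $w'$ and $Q'$, so $w'_i=e^{\pm C\delta}w_i$.

Put $h'_i=\mathrm{rd}(h_i)$ and $\mu'=w'(h')$. Then $|\mu'-\mu|\le C\delta$. Also $\|h'\|_d\le1$, because modes with different rounded values of a feature are at distance $1$.

**Lemma A.5.** *The solution of $(I-Q')u=h'-\mu'$ with $w'(u)=0$ satisfies $\|u\|_d\le Cn$.*

*Proof.* In class $\mathcal A$, declare all modes equivalent. In class $\mathcal B$, declare $i\sim j$ if $\mathrm{rd}(g_i)=\mathrm{rd}(g_j)$ for every feature $g$. In both cases, inequivalent modes are at distance $1$.

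Let $\Lambda$ be the orthogonal projection in $L^2(w')$ onto functions constant on equivalence classes. Then $\|\Lambda f\|_d\le2\|f\|_\infty$. Let $H$ be the operator $(I-\Lambda)(I-Q')$ restricted to $\ker\Lambda$.

**Step 1: Cayley–Hamilton.** Let $0<\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of the symmetric part of $H$. Its quadratic form is

$$\mathcal E'(f)=\tfrac12\sum_{i,j}w'_iQ'_{ij}(f_i-f_j)^2.$$

Adding a skew-symmetric operator to a positive definite one cannot lower the determinant, so $\det H\ge\prod_j\gamma_j$.

The eigenvalues of $H$ have modulus at most $2$. By the Cayley–Hamilton theorem, $(\det H)H^{-1}$ is a polynomial in $H$ of degree less than $k$, with coefficients at most $C$ in absolute value. By Lemma A.4, $H$ increases $\|\cdot\|_d$ by a factor of at most $C$. Since

$$H(u-\Lambda u)=(I-\Lambda)\big(h'-(I-Q')\Lambda u\big),$$

we obtain

$$\|u\|_d\le C\,(1+\|\Lambda u\|_\infty)\Big/\prod_j\gamma_j.\tag{6}$$

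View functions on $[m]$ as functions on $\Omega$ that are constant on each $A_i$. The Dirichlet forms of $Q$ and $G$ agree on such functions, and $I-G\succeq I-K^L$. Since $w'_i=e^{\pm C\delta}w_i$ and $Q'_{ij}=e^{\pm k\delta}Q_{ij}$,

$$\mathcal E'(f)\le\gamma\|f\|_{w'}^2\quad\Longrightarrow\quad\langle f,(I-K^L)f\rangle_\pi\le4\gamma\|f\|_\pi^2.\tag{7}$$

**Step 2: class $\mathcal A$.** Here $\Lambda u=0$. Apply (7) to the span of the constants and the eigenvectors for $\gamma_1,\dots,\gamma_j$. The min-max principle gives

$$4\gamma_j\ge1-\lambda_j^L\ge\tfrac12\min(1,L/t_j).$$

By (6), $\|u\|_d\le C\Delta(L)\le Cn$.

**Step 3: the sup norm in class $\mathcal B$.** The argument of Step 2 with $j=1$ gives $\mathcal E'(f)\ge\gamma\operatorname{Var}_{w'}(f)$ for all $f$, where $\gamma=\frac18\min(1,L/t_1)$.

Choose a mode $o$ with $w'_o\ge1/k$. If $f_o=0$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_{w'}(f)\ge\|f\|^2_{w'}/k$. So the Green matrix $Z$ of $Q'$ killed at $o$ has norm at most $k/\gamma$ on $L^2(w')$.

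The entries of $Z$ are expected numbers of visits, so $0\le Z_{ij}\le Z_{jj}\le k/\gamma$. Away from $o$ we have $u-u_o=Z(h'-\mu')$. Since $w'(u)=0$, it follows that

$$\|u\|_\infty\le C\max(1,t_1/L).\tag{8}$$

**Step 4: the determinant in class $\mathcal B$.** If there is only one equivalence class, then $h'$ is constant and $u=0$. Otherwise $\dim\ker\Lambda\le k-2$.

For a cell $W$, put $p_i=\pi(W\mid A_i)$ and $\bar p_i=\min_{j\sim i}p_j$. Then $p_i-\bar p_i\le\min(C\delta,p_i)$, so $|w_ip_i-w'_i\bar p_i|\le Cw_i\sqrt{\delta p_i}$. For $f\in\ker\Lambda$ we have $\sum_iw'_i\bar p_if_i=0$, and therefore

$$|\pi(f\mathbf 1_W)|=\Big|\sum_if_i(w_ip_i-w'_i\bar p_i)\Big|\le C\sqrt{\delta\,\pi(W)}\,\|f\|_\pi.$$

Let $\Lambda_{\mathcal P}$ denote conditional expectation given the cell. Summing over cells gives $\|\Lambda_{\mathcal P}f\|_\pi\le C\sqrt\delta\,\|f\|_\pi$.

Suppose $\gamma_j\le1/100$, and let $f$ range over the span of the eigenvectors for $\gamma_1,\dots,\gamma_j$. For $\lambda\in[0,1]$ we have

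$$(1-\lambda^L)^2\le1-\lambda^L\qquad\text{and}\qquad\lambda^{2L}(1-\lambda)\le(1-\lambda^L)/L.$$

With (7), these give

$$\|f-K^Lf\|_\pi\le\tfrac15\|f\|_\pi,\qquad\langle K^Lf,(I-K)K^Lf\rangle_\pi\le4\gamma_j\|f\|_\pi^2/L.$$

The function $\tilde f=(I-\Lambda_{\mathcal P})K^Lf$ has mean zero on every cell and norm at least $\|f\|_\pi/2$. The Dirichlet form of $K_{\mathcal P}$ ignores functions that are constant on cells, and it is at most that of $K$. Hence

$$\langle\tilde f,(I-K_{\mathcal P})\tilde f\rangle_\pi\le16\gamma_j\|\tilde f\|_\pi^2/L$$

on a space of dimension $j$. The min-max principle gives $1/s_j\le16\gamma_j/L$.

Thus $\gamma_j\ge c\min(1,L/t_{j+1})$ in every case. Combining this with (6) and (8) gives $\|u\|_d\le C\Delta(L)\le Cn$. ∎

### A.5 The Fitted Chain

**Lemma A.6.** *With probability at least $1-C\delta$, the representatives lie in distinct cores and (3) is feasible. Identify the representatives with a set $\mathcal R\subset[m]$. On the same event, for all $i\in\mathcal R$ and all $J$ with $d(J)>0$,*

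$$|\hat Q(i,J)-Q'(i,J)|\le C\delta\,\hat Q(i,J)+\frac C{B\,d(J)}.\tag{9}$$

*Proof.* The first representative lies in a core with probability at least $1-\theta$.

Consider a stage whose representatives lie in distinct cores. It makes at most $C|\mathcal F|NB$ top-level calls to Check and Vote. By a union bound, all of them behave as in Lemma A.3(a) and (b), except with probability $\delta$.

Bernstein's inequality shows that each recorded fraction is within $\theta p+\mathrm{pr}(\varphi)/(2B)$ of its mean $p$, except with probability $2e^{-c\theta N}$. By Lemma A.3(c) and another union bound, except with probability $\delta$ we have

$$|\hat q(i,\varphi)-Q(i,J_\varphi)|\le\delta\,Q(i,J_\varphi)+\mathrm{pr}(\varphi)/B\qquad(i\in\mathcal R,\ \varphi\in\mathcal F).\tag{10}$$

Suppose the stage selects a pair $(\varphi,Y)$. Then $J_\varphi\cap\mathcal R=\emptyset$, and $Y\in U_j$ for some $j\in J_\varphi$. Each fresh draw lands in $S_j$ and passes with probability at least $1/(16k)$. It passes while lying outside the cores indexed by $J_\varphi$ with probability at most $\theta+\eta$.

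So, except with probability $C\theta$, the new representative lies in a new core. On these events there are at most $m\le k$ stages.

In the last stage, $\hat q(i,\varphi)=0$ whenever $J_\varphi\cap\mathcal R=\emptyset$. We claim that

$$Q_{ij}\,d(j,\mathcal R)\le2/B\qquad(i\in\mathcal R,\ j\in[m]).\tag{11}$$

This is trivial unless $s=d(j,\mathcal R)\ge1/B$. In that case, the ball $J=\{l:d(l,j)<s\}$ misses $\mathcal R$ and has $d(J)\ge s$. By (D1), it is the truth set of a test in $\mathcal F$ of price at most $1/s$. Now (10) gives $Q(i,J)\le2/(sB)$, which proves (11).

Move the mass of $Q(i,\cdot)$ at each mode to a nearest member of $\mathcal R$. This changes the mass of $J_\varphi$ only through modes $j$ with $d(j,\mathcal R)\ge1/\mathrm{pr}(\varphi)$. By (11), the change is at most $2k\,\mathrm{pr}(\varphi)/B$. With (10), this shows that the resulting matrix satisfies (3).

Finally, (9) is trivial if $d(J)<1/B$. Otherwise, take the test given by (D1). Then (3), (10) and Lemma A.4 give (9) with $Q'(i,J)$ in place of $\hat Q(i,J)$ on the right. Substituting $Q'(i,J)\le\hat Q(i,J)+|\hat Q(i,J)-Q'(i,J)|$ and absorbing the last term gives (9). ∎

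### A.6 The Error

Work on the event of Lemma A.6, and put

$$\mathrm{err}=\sum_{i\in\mathcal R}\hat w_i\,|(\hat Q-Q')u(i)|.$$

Since $\hat w$ is stationary for $\hat Q$,

$$|\hat w(h')-\mu'|=|\hat w((I-Q')u)|=|\hat w((\hat Q-Q')u)|\le\mathrm{err}.$$

Let $a_1<a_2<\cdots$ be the distinct values of $u$, and put $b_l=a_{l+1}-a_l$. Let $J_l^i$ be whichever of $\{u\le a_l\}$ and $\{u>a_l\}$ does not contain $i$. Then $b_l\le\|u\|_d\,d(J_l^i)$.

We can write $u-u_i=\sum_l\pm b_l\mathbf 1_{J_l^i}$. So (9) and Lemma A.5 give

$$\mathrm{err}\le C\delta\sum_lb_lF_l+Cn/B,\qquad\text{where }F_l=\sum_i\hat w_i\hat Q(i,J_l^i).$$

To bound $b_lF_l$, let $z=(a_l+a_{l+1})/2$. For all $i$ and $j$,

$$|u_j-z|-|u_i-z|=\operatorname{sgn}(u_i-z)(u_j-u_i)+2|u_j-z|\,\mathbf 1\{j\in J_l^i\}.$$

Average this identity with weights $\hat w_i\hat Q_{ij}$. The left side vanishes by stationarity, and $2|u_j-z|\ge b_l$. Therefore

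$$b_lF_l\le\sum_i\hat w_i|(\hat Q-I)u(i)|\le1+\mathrm{err},$$

where the last step uses $|(I-Q')u|=|h'-\mu'|\le1$.

Since $B=n/\delta$, we get $\mathrm{err}\le C\delta(1+\mathrm{err})$, and hence $\mathrm{err}\le C\delta$.

By Lemma A.2(b) and Hoeffding's inequality, every $\hat h$ is within $C\delta$ of the corresponding $h'_i$, except with probability $C\delta$. The estimate for this lag is therefore within $C\delta$ of $\mu$ with probability at least $1-C\delta$.

### A.7 The Running Time

By induction on height, Check and Vote for $\varphi$ each use at most $N^C\mathrm{pr}(\varphi)$ draws from $P$ or $G$, in at most $C$ consecutive batches. Each $\varphi\in\mathcal F$ is evaluated at most $CNB/\mathrm{pr}(\varphi)$ times in a stage. The whole algorithm therefore uses at most $n(\log(2n)/\delta)^C$ draws, in at most $C$ batches.

Each draw takes at most $N^2L$ steps of $K$, and $L\le\delta^{-C}T_n$. Dividing each batch among $n$ cores gives the stated time.

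A draw from $G$ exceeds its allowance with probability at most $e^{-N/2}$, so the chance that any does is at most $\delta$. By Lemma A.1, with probability at least $1-C\delta$, at least $k$ of the $2k-1$ estimates are within $C\delta$ of $\mu$. Their median then is too. Taking $\delta=c\varepsilon$ with $c$ small proves Theorem 5.2. ∎

## B Proofs of Theorems 5.3 and 5.4

### B.1 The Term $\tau$

Let $\ell=\lfloor(\tau-15)/7\rfloor$, so that $\ell\ge\tau/30$. Consider the walk on $\{0,\dots,\ell\}$ that moves up with probability $2/5$, moves down with probability $1/10$, and otherwise stays put. Moves out of the set are rejected.

Its nontrivial eigenvalues are $\frac12+\frac25\cos\frac{\pi j}{\ell+1}$, so all its relaxation times are at most $10$. The stationary mass of $i$ is proportional to $4^i$, so (2) gives $\tau_k(K)\le7\ell+15\le\tau$. The walk thus belongs to $\mathcal A$, and it belongs to $\mathcal B$ with the trivial partition.

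From $x_0=0$, no algorithm reaches $\ell$ in fewer than $\ell$ rounds, and $\pi(\ell)\ge3/4$. Until then it can neither sample from $\pi$ nor distinguish $h=0$ from $h=\mathbf 1_{\{\ell\}}$. Each task in Theorems 5.3 and 5.4 therefore needs time at least $\tau/30\ge1$.

This proves Theorem 5.3 when $T_n\le\max(\tau,160k^2)$, and Theorem 5.4(a) when $T_{\sqrt n}\le\max(\tau,160k^2)$. It also proves Theorem 5.4(b) and (c) when $t_1\le160k^2$.

### B.2 Hiding a Small Chain in a Large One

Let $Q$ be an irreducible reversible kernel on $\{0,\dots,r\}$, where $r<k$. Assume that $Q_{ii}\ge3/4$ and that its stationary weights $w_i$ are rational.

Take $M$ states, with $w_iM$ of them of *type* $i$. For a small $\kappa>0$, join each pair of distinct states of types $i,j$ independently with probability $\kappa Q_{ij}/w_j$. This is symmetric by reversibility.

Put $D=\kappa M+M^{3/4}$. Let $K(x,y)=1/D$ on edges, and place the remaining mass on the diagonal. Let $\mathcal P$ separate type $0$ from the other types, and let $Q_{\mathcal P}$ be the corresponding restriction of $Q$.

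In the *ideal experiment*, each request returns a new state, whose type is drawn from the row of $Q$ at its parent's type. Only parents and their children are adjacent. The algorithm sees this forest, the values of $h$ and, if supplied, the cells. We only use functions $h$ that depend on the type.

**Lemma B.1.** *(a) With probability tending to $1$ as $M\to\infty$, $K$ is a symmetric kernel with nonnegative spectrum and $\tau_k(K)\le3$. Its eigenvalues are within $o(1)$ of those of $Q$, padded with zeros. The eigenvalues of $K_{\mathcal P}$ are within $o(1)$ of those of $Q_{\mathcal P}$, padded with numbers in $[0,1/4]$.*

*(b) Fix an algorithm with a bounded number of requests, and fix its initial states and their types. Consider the joint law of its observations and the types of its states, averaged over the graph. As $M\to\infty$ and then $\kappa\to0$, this law converges in total variation to that of the ideal experiment.*

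*Proof.* (a) Let $\bar K(x,y)=Q_{ij}/(w_jM)$ for $x,y$ of types $i,j$. By Hoeffding's inequality, with probability tending to $1$, the number of neighbors of each state in each type is within $M^{2/3}$ of its mean.

A symmetric $M\times M$ matrix with independent, centered, bounded entries has spectral norm $O(\sqrt{M\log M})$ with probability tending to $1$ (Tropp, 2012). So, in spectral norm,

$$K=\frac{\kappa M}D\bar K+\frac{M^{3/4}}DI+O(M^{-1/3}).$$

The eigenvalues of $\bar K$ are those of $Q$, which are positive, together with zeros. The second term dominates the error, so $K\succeq0$. Also $\lambda_k=O(M^{-1/4})$, and (2) gives $\tau_k(K)\le3$.

The same estimates give $K_{\mathcal P}=\bar K_{\mathcal P}+o(1)$ in spectral norm. On functions of the type, $\bar K_{\mathcal P}$ acts as $Q_{\mathcal P}$. On mean-zero functions supported on one type, it multiplies by the probability of leaving the cell, which is at most $1/4$.

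(b) Fix the algorithm's own randomness. An outcome of the ideal experiment is a forest with, say, $q$ edges and prescribed types. Its probability is $\prod Q_{ij}$, the product running over parent–child pairs of types $i,j$.

This forest can be placed on distinct states in $(1-o(1))\prod(w_jM)$ ways. For each placement, the required edges are present with probability $\prod(\kappa Q_{ij}/w_j)$, and all other pairs are nonadjacent with probability $1-O(\kappa)$. The draws then follow the placement with probability $D^{-q}$. Graphs failing (a) contribute at most $(M/D)^q\,o(1)=o(1)$.

The real probability of the outcome is therefore at least $(1-O(\kappa))\prod Q_{ij}-o(1)$. There are finitely many outcomes, and their ideal probabilities sum to $1$, so the laws converge. Since $\pi$ is uniform and $K(x,y)\in\{0,1/D\}$ for $x\ne y$, the free evaluations reveal nothing beyond the forest. ∎

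### B.3 Two Hard Chains

Fix $r<k$ with $t_r\ge160k^2$. Let $w_0=1/2$ and $w_i=1/(2r)$ for $1\le i\le r$. Let $Q$ be the birth and death chain with

$$w_{j-1}Q_{j-1,j}=w_jQ_{j,j-1}=10k/t_j\qquad(1\le j\le r).$$

Let $\tilde Q$ be the same chain, except that $\tilde Q_{r,r-1}=Q_{r,r-1}\,w_r/(w_r+9)$. Its stationary weight at $0$ is $1/20$, and its edge conductances are $k/t_j$.

In both chains, edge $j$ is crossed in either direction with probability at most $p_j=20k^2/t_j$ per step. All holding probabilities are at least $3/4$.

Suppose $f$ is constant across edges $1,\dots,j-1$. For either chain, with Dirichlet form $\mathcal E$,

$$\operatorname{Var}(f)\le\frac14(\max f-\min f)^2\le\frac k4\sum_{l\ge j}(f_l-f_{l-1})^2\le\frac{t_j}4\,\mathcal E(f).$$

By the min-max principle, the $j$-th relaxation time is at most $t_j/4$. The same argument on $\{1,\dots,r\}$ bounds the $j$-th restricted relaxation time by $t_{j+1}/4$.

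By Lemma B.1(a), with probability tending to $1$, both resulting kernels belong to $\mathcal A$, and both belong to $\mathcal B$ when $\mathcal P$ is supplied. By Lemma B.1(b), it suffices to argue in the ideal experiment. Below, $T$ is the running time and $h_0$ is the indicator of type $0$.

**Proof of Theorem 5.3.** By Section B.1, we may assume $T_n>\max(\tau,160k^2)$. Choose $r$ with $t_1\cdots t_r=nT_n^r$. Since $t_1\cdots t_{r-1}\le nT_n^{r-1}$, we have $t_r\ge T_n$, so the construction applies.

Use $Q$, start at type $r$, and compare $h=0$ with $h=h_0$. The two means are $0$ and $1/2$.

Consider a *blind* run, in which the algorithm is always told that $h=0$ and that the state lies in the cell of types $1,\dots,r$. Both real runs agree with it unless type $0$ appears. The tree built by the blind run is independent of the types. It has at most $nT$ non-root vertices and depth at most $T$, and along each branch the types form a $Q$-chain.

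The time for this chain to go from $r$ to $0$ is a sum of independent times $\sigma_j$, where $\sigma_j$ is the passage time from $j$ to $j-1$. For every $s$ we have $\mathbb P[\sigma_j=s]\le p_j$. So a given vertex is the first of type $0$ on its branch with probability at most $p_1\prod_{j=2}^r(Tp_j)$. Summing over vertices,

$$\mathbb P[\text{type }0\text{ appears}]\le nT^r\prod_{j=1}^rp_j=\big(20k^2T/T_n\big)^r.$$

If $T\le T_n/(200k^2)$, this is at most $1/10$. The two success probabilities then sum to at most $11/10<4/3$, so the algorithm is not accurate. ∎

**Proof of Theorem 5.4.** (a) Choose $r$ as above, with $\sqrt n$ in place of $n$. Take $h=h_0$, start at type $0$, and compare $Q$ with $\tilde Q$. The two means are $1/2$ and $1/20$, which differ by more than $2/5$.

Couple a trajectory of $Q$ with one of $\tilde Q$ so that they agree until they reach $r$. Their $h$-values can differ only if one of them travels from $0$ to $r$ and back within time $T$. This has probability at most $2\prod_j(Tp_j)^2$.

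The observations from $n$ trajectories therefore differ in total variation by at most

$$2n\prod_{j=1}^r(Tp_j)^2=2\big(20k^2T/T_{\sqrt n}\big)^{2r}.$$

This is below $1/10$ when $T\le T_{\sqrt n}/(200k^2)$, so the algorithm is not accurate.

(b) Use $Q$ with $r=1$ and $h=0$, start at type $1$, and supply no partition. The algorithm's choice of output is independent of the types, and the output has depth at most $T$. It therefore has type $0$ with probability at most $Tp_1$. Since type $0$ has stationary mass $1/2$, we need $Tp_1\ge1/4$, that is, $T\ge t_1/(80k^2)$.

(c) Take $r=1$ and $h=h_0$, supply $\mathcal P$ and one state of each type, and compare $Q$ with $\tilde Q$. The two experiments can be coupled to agree until some request changes type in one of them. This has probability at most $2nTp_1$. Accuracy requires it to be at least $1/3$, so $T\ge ct_1/n$. ∎
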